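# Half the Truth, Half the Surplus: Data-sharing Mechanisms beyond Truthful Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaei, Daei Naby, Makhdoumi, and Malekian characterize the revenue-optimal truthful mechanism for a platform that pools data of privately known quality. Reported qualities set the weights of the estimator, so the revelation principle can fail, and they restore it by ranking accuracy lexicographically above revenue. We ask how much revenue this ranking gives up. We construct a mechanism, using no prior on qualities, in which every agent reports exactly half of her quality. She pays at least half of her first-best value and receives an estimator worth at least three quarters of it. This holds at every quality profile, for every correlation structure, and for matrix-valued qualities. The fraction one half is optimal even with known priors, while truthful mechanisms guarantee no positive fraction. For Gaussian mean estimation, we prove that the equilibrium is unique when qualities are bounded away from zero. For several classes of correlation matrices, we find the exact worst-case revenue shares: $C/(1+C)$ with truthful reports and $(1+C)/(2+C)$ without, where $C$ is the smallest data centrality. Finally, no finite weight on accuracy makes the truthful mechanism optimal.

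## 1 Introduction

A platform that learns from pooled data must decide how much to trust each contributor. A firm may state the size of its sample, or a laboratory the precision of its instruments, and the platform weights their data accordingly. When the platform also charges for the result, such a statement is both a bid and an input to the estimator. A false statement then damages the product being sold, which seems a good reason to insist on the truth. However, the damage depends on the true quality of the data, so it can also be used to tell agents apart. This paper determines what that instrument is worth.

### Overview of the Model and Main Results

We use the model of Alaei et al. [1]. Agents report their qualities, the platform computes the estimators that would be best if the reports were true, and a mechanism decides who receives her estimator and at what price. We keep all of this and allow equilibria in which reports are false.

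Our first result is the *halving mechanism*:

- Give every agent her estimator.
- Charge her the average of what that estimator would be worth on noiseless data and what the others' data alone would be worth to her at the reported qualities.

Reporting half of one's quality is an ex post equilibrium, and each agent pays at least half of what a fully informed platform could charge her (Theorem 1). The result covers multidimensional qualities, a direction left open in [1]. In the Gaussian model, no mechanism guarantees a larger fraction from any agent, and truthful mechanisms guarantee no positive fraction (Proposition 1). The platform can also rely on this behavior: with qualities bounded away from zero, it is the only equilibrium, whatever the agents believe about one another (Theorem 2).

Our second result concerns total revenue. One agent's understatement harms everyone who uses her data, so the best understatement depends on the correlations. The relevant parameter is the centrality that appears in [1] as a coefficient in a small-correlation expansion. It gives exact worst-case shares for a common parameter and for all correlation matrices without positive triangles. In these cases, misreporting is worth exactly one additional unit of centrality. The share with misreporting is also exact for all sufficiently weak correlations (Theorem 3).

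Our third result shows that the lexicographic preference in [1] cannot be replaced by a large finite weight. Giving up a fraction $\delta^2$ of accuracy raises revenue by order $\delta$ (Theorem 4).

### Related Work

**Incentives in Data Collaboration.** The closest work is [1], whose optimum is our truthful benchmark. Other mechanisms deter withholding or fabricating data [2–4], or test claimed quality statistically [5]. All of them aim for truthful or nearly truthful behavior. We know of no earlier bound on the revenue of non-truthful equilibria in the model of [1].

**Costly Misreporting.** It is classical that an optimal contract may induce lies when lying is costly [6, 7]. See [8] for conditions under which the revelation principle survives. Degrading a product to screen buyers is also classical [9, 10]. Here the cost of a lie is determined by the estimator and falls partly on other agents. Our upper bounds use Myerson's envelope method [11], and our uniqueness proof follows the contraction idea of [12].

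**Prior-free Screening.** Bergemann, Heumann, and Morris [13] show that paying a supplier a constant share of the buyer's utility gives the best surplus guarantee under power utility. With one agent and scalar quality, our problem is essentially their linear-cost problem with square-root utility. The constant $1/2$ in that case, and the constant-share idea, are theirs. Their rule does not carry over directly to collaboration, because the reports it induces can destroy almost all of another agent's value (Appendix A.2). We obtain the same constant with any number of interdependent agents and matrix-valued types, and determine how correlation improves it.

Section 2 sets up the model, Section 3 gives the mechanism and its guarantees, and Section 4 treats a platform that mainly values accuracy. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Environment

Agent $j\in[n]$ contributes a signal $s_j=\theta_j+z_j\in\mathbb R^{d_j}$ and wants to estimate a random vector $\xi_j$. The law of $(\boldsymbol\theta,\boldsymbol\xi)$ is public and has finite second moments. The noises are centered, mutually independent, and independent of $(\boldsymbol\theta,\boldsymbol\xi)$. The covariance of $z_j$ is $q_j^{-1}$, where the positive definite matrix $q_j$ is the agent's private *quality*. For example, $s_j$ may be a least-squares estimate and $q_j$ the Gram matrix of a private design.

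**Accuracy and Values.** For task $i$, the platform uses a linear estimator $W\mathbf s=\sum_jW_js_j$, with $W$ in a closed convex set $\mathcal W_i$ containing $0$. This estimator reduces the mean squared error by $b_i(W)-N_{\mathbf q}(W)$, where

$$b_i(W)=\mathbb E|\xi_i|^2-\mathbb E|\xi_i-W\boldsymbol\theta|^2,\qquad N_{\mathbf q}(W)=\sum_j\operatorname{tr}(W_jq_j^{-1}W_j^\top).$$

Thus $b_i(W)$ is the estimator's worth on noiseless data. Given reports $\hat{\mathbf q}$, the platform uses the unique maximizer $W^i(\hat{\mathbf q})$ of $b_i-N_{\hat{\mathbf q}}$ over $\mathcal W_i$. A report $\hat q_j=0$ is allowed and forces $W_j=0$. Agent $i$'s value is

$$v_i(\mathbf q,\hat{\mathbf q})=b_i(W^i(\hat{\mathbf q}))-N_{\mathbf q}(W^i(\hat{\mathbf q})).$$

Her *first-best value* is $v_i(\mathbf q):=v_i(\mathbf q,\mathbf q)$. By construction,

$$v_i(\mathbf q,\hat{\mathbf q})\le v_i(\mathbf q),\qquad 0\le v_i(0,\mathbf q_{-i})\le v_i(\mathbf q).\tag{1}$$

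**Mechanisms and Equilibria.** A mechanism specifies allocation probabilities $x_i(\hat{\mathbf q})$ and payments $p_i(\hat{\mathbf q})$. As in [1], agents report simultaneously before seeing any signal, and agent $i$'s utility is $x_iv_i(\mathbf q,\hat{\mathbf q})-p_i$. An agent may stay out, in which case she gets utility $0$ and her report counts as $0$. A strategy profile is an *ex post equilibrium* if it is a Nash equilibrium at every $\mathbf q$. Otherwise, "equilibrium" means a possibly mixed Bayes–Nash equilibrium with finite interim payoffs.

### 2.1 Mean Estimation from Gaussian Signals

In the Gaussian model of [1], signals are scalar and Gaussian, $\xi_i=\theta_i$, the weights are unconstrained, and $\boldsymbol\theta\sim\mathcal N(0,\Sigma)$. We normalize $\Sigma=(\sigma_{ij})$ to have unit diagonal, so that $v_i$ is exactly the value function of [1]. Qualities lie in $(0,Q]$ and reports in $[0,Q]$.

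For independent priors $F=(F_i)$ with densities, let $\mathrm{FB}(F)=\mathbb E\sum_iv_i(\mathbf q)$. Let $\mathrm{Opt}(F)$ be the supremum of expected revenue over all mechanisms and equilibria, and let $\mathrm{Tr}(F)$ be the supremum over truthful equilibria. The worst-case shares are

$$\gamma=\inf_F\frac{\mathrm{Opt}(F)}{\mathrm{FB}(F)},\qquad \gamma_{\rm tr}=\inf_F\frac{\mathrm{Tr}(F)}{\mathrm{FB}(F)}.$$

Both depend only on $\Sigma$ and $Q$, and both allow the platform to know the prior.

## 3 The Halving Mechanism

### 3.1 General Linear Learning Tasks

The halving mechanism is the member $\mathcal M_{1/2}$ of the following family.

> **Algorithm 1: The mechanism $\mathcal M_\lambda$**
>
> **Input:** a number $\lambda\in(0,1]$ and reports $\hat{\mathbf q}$.
>
> **For** each participating agent $i$, deliver $W^i(\hat{\mathbf q})\mathbf s$ and charge
> $$p_i(\hat{\mathbf q})=(1-\lambda)\,b_i(W^i(\hat{\mathbf q}))+\lambda\,v_i(0,\hat{\mathbf q}_{-i}).$$

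**Theorem 1.** *Let $\lambda\in[1/2,1]$. In $\mathcal M_\lambda$, participating and reporting $\lambda q_i$ is an ex post equilibrium. For every $\mathbf q$ and $i$,*

$$p_i(\lambda\mathbf q)\ge(1-\lambda)\,v_i(\mathbf q),\qquad v_i(\mathbf q,\lambda\mathbf q)\ge\big(1-(1-\lambda)^2\big)v_i(\mathbf q).$$

*In particular, $\mathcal M_{1/2}$ collects at least $1/2$, and delivers at least $3/4$, of each agent's first-best value.*

The price takes part of the benefit of fitting the signals but leaves the agent the whole cost of their noise. She therefore acts as if her data were noisier than it is.

The same outcome arises with truthful reports if the platform can commit to halving them before estimation. The loss from truthfulness is thus the cost of always using the most accurate estimator.

### 3.2 The Case of Mean Estimation from Gaussian Signals

From here on we work in the Gaussian model.

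**Theorem 2.** *Let $\lambda\in(0,1]$ and $\underline q>0$. Let the qualities have any joint distribution on $[\underline q,Q]^n$, and let agents have any information about one another's qualities. In every equilibrium of $\mathcal M_\lambda$, almost surely all agents participate and $\hat{\mathbf q}=\lambda\mathbf q$.*

The fraction $1/2$ cannot be improved for any agent or any correlation matrix. The trade-off in Theorem 1 is also optimal within a factor of two in revenue.

**Proposition 1.** *Fix $\Sigma$, $Q$, an agent $j$, and $\eta>0$. There are independent priors with positive densities on $(0,Q]$ such that, in every mechanism, $\mathbb E[p_j]/\mathbb E[v_j(\mathbf q)]$ is at most:*

*(i) $1/2+\eta$ in every equilibrium;*

*(ii) $\eta$ in every truthful equilibrium;*

*(iii) $2\delta+\eta$, if $n=1$, in every equilibrium with $\mathbb E[v_j(\mathbf q,\hat{\mathbf q})]\ge(1-\delta^2)\mathbb E[v_j(\mathbf q)]$, where $\delta\ge0$.*

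Total revenue can be a larger share, because the platform also sells each agent's data to the others. Following [1], the *centrality* of agent $j$ is $C_j=\sum_{i\ne j}\sigma_{ij}^2$. Let $C=\min_jC_j$, and let $\varepsilon=\|\Sigma-I\|$ in the operator norm.

**Theorem 3.** *For every $\Sigma$ and $Q$, with $\eta=\varepsilon^3\min\{1,Q\}$,*

$$\frac{C-\eta}{1+C}\le\gamma_{\rm tr}\le\frac{C}{1+C},\qquad \frac{1+C-\eta}{2+C}\le\gamma\le\frac{1+C}{2+C}.$$

*One may take $\eta=0$:*

*(i) in both bounds, if $\sigma_{ij}\sigma_{jk}\sigma_{ki}\le0$ for all distinct $i,j,k$;*

*(ii) in both bounds, if all agents estimate the same parameter;*

*(iii) in the bound on $\gamma$, if $\varepsilon\le1/3$ and $5(1+Q)\varepsilon^3\le1$.*

*The lower bounds hold at every quality profile, using $\mathcal M_1$ for $\gamma_{\rm tr}$ and $\mathcal M_\lambda$ with $\lambda=(1+C)/(2+C)$ for $\gamma$.*

In the exact cases, the fraction of her quality that each agent reports equals the fraction of the surplus that the platform secures. Knowing the priors does not improve this guarantee. Both formulas also hold for every $\Sigma$ in the limit of scarce data, $Q\to0$.

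**Example 1.** In Example 1 of [1], one agent has correlation $\rho$ with two mutually uncorrelated agents. Case (i) gives $\gamma_{\rm tr}=\rho^2/(1+\rho^2)$ and $\gamma=(1+\rho^2)/(2+\rho^2)$. At $\rho=0.3$, these are about $8\%$ and $52\%$. With a common parameter, the shares are $(n-1)/n$ and $n/(n+1)$, so misreporting is worth exactly one more agent.

For independent tasks and certain clustered tasks, Appendix A.1 gives the optimal mechanism for a given prior.

## 4 What if the Platform Cares Mostly about Accuracy?

Suppose the platform maximizes expected revenue plus $\omega\,\mathbb E\sum_iv_i(\mathbf q,\hat{\mathbf q})$ for some $\omega\ge0$. The lexicographic preference in [1] corresponds to $\omega=\infty$.

A *threshold mechanism* serves agent $i$ when her report is at least $\bar q_i$, a function of the others' reports. Under truthful reporting, a served agent pays $P_i=v_i(\bar q_i,\mathbf q_{-i})$, and agent $i$'s rent is $U_i=(v_i(\mathbf q)-P_i)^+$. Theorem 2 of [1] states that a threshold mechanism attains $\mathrm{Tr}(F)$ when the priors have monotone hazard rates.

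**Theorem 4.** *Fix a threshold mechanism, and let $J=\mathbb E\sum_iU_i(1-P_i)$. For every $\delta\in(0,1)$, there is a mechanism with ex post equilibrium $\hat{\mathbf q}=(1-\delta)\mathbf q$ that serves the same agents, loses at most a fraction $\delta^2$ of each task's value, and raises expected revenue by at least $\delta J-\delta^2\mathrm{FB}$.*

*Consequently, for every $\Sigma$, all priors with monotone hazard rates, and every finite $\omega$, the objective of the optimal truthful mechanism can be improved by at least*

$$\frac{J^2}{4(1+\omega)\mathrm{FB}}>0.$$

Accuracy is maximized at the truth, so a small understatement has only a second-order cost. An agent's rent depends on the weight placed on her own signal, and that weight falls at first order.

## 5 Conclusion

When reports determine statistical weights, insisting on truthful reports can cost almost all of the attainable revenue. A uniform understatement secures half of the first best without a prior, and no larger fraction can be guaranteed.

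As in [1], agents use the delivered estimator as it is and have outside option zero. An agent who could recombine it with her own signal could undo her understatement, and our guarantees do not cover that model. We also have not determined $\gamma$ for every $\Sigma$. It always lies in $[1/2,(1+C)/(2+C)]$, but with many positive triangles it can be close to $1/2$ even when $C$ is large (Appendix A.2).

# Supplementary Materials

Appendix A contains further results, Appendix B the main proofs, and Appendix C the proofs of three lemmas.

We use the following standard Gaussian formulas. Let $W(\mathbf q)$ be the matrix with rows $W^i(\mathbf q)$, and put $D=\operatorname{diag}(\mathbf q)$ and $B=\Sigma^{1/2}D\Sigma^{1/2}$. The posterior covariance $K=K(\mathbf q)$ satisfies

$$K=\Sigma^{1/2}(I+B)^{-1}\Sigma^{1/2},\qquad W=KD,\qquad KDK=\Sigma^{1/2}B(I+B)^{-2}\Sigma^{1/2}.\tag{2}$$

Let $\tau_i=K_{ii}(0,\mathbf q_{-i})\in(0,1]$ and $\Delta_i(\mathbf q)=v_i(\mathbf q)-v_i(0,\mathbf q_{-i})$. Conditioning on $s_i$ last gives

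$$v_i(\mathbf q)=1-K_{ii}=1-\frac1{q_i+1/\tau_i},\qquad W_{ii}=\frac{q_i\tau_i}{1+q_i\tau_i},\tag{3}$$

$$\Delta_i(\mathbf q)=\frac{q_i\tau_i^2}{1+q_i\tau_i}\le\frac{q_i}{1+q_i}\le v_i(\mathbf q).\tag{4}$$

For a prior with positive density $f_i$ on its support interval, write

$$h_i(q)=\frac{1-F_i(q)}{q^2f_i(q)}.$$

## A Additional Results and Details

### A.1 The Optimal Mechanism for Clustered Tasks

Suppose agents in the same cluster share a parameter, and different clusters are independent. Let $m_i$ be the size of agent $i$'s cluster.

**Proposition A.1.** *Suppose the priors have monotone hazard rates and $(m_i-1)\,q\,h_i(q)\le m_i$ on their supports. Then $\mathrm{Opt}(F)=\mathbb E\sum_iv_i(\tilde{\mathbf q})$, where*

$$\frac1{\tilde q_i}=\frac1{q_i}+\frac{h_i(q_i)}{m_i}.$$

*The optimum is attained in an ex post equilibrium in which every agent is served and reports $\tilde q_i$.*

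For independent tasks the condition on $h_i$ is vacuous, so understatement entirely replaces exclusion. With qualities uniform on $[0,10]$, as in Example 1 of [1] at $\rho=0$, the optimal report is $q_i^2/10$. Revenue per agent rises from $(\sqrt{11}-1)^2/10\approx0.537$ to $1-\arctan(\sqrt{10})/\sqrt{10}\approx0.600$.

### A.2 Two Effects of Correlation

**The single-agent rule fails.** For one agent, weight $w$ has value $2w-(1+1/q)w^2$. The constant-share rule of [13] charges $w$ and induces $\hat q=q/(2+q)$.

Now let $\theta_2,\theta_3$ have correlation $\rho<1$, and let $\theta_1=(\theta_2-\theta_3)/\sqrt{2-2\rho}$. As $q_1\to0$ and $q_2,q_3\to\infty$, agent 1's first-best value tends to $1$. The reports above tend to $(0,1,1)$, so her estimator tends to $\frac{1-\rho}{2-\rho}\theta_1$. Its value vanishes as $\rho\to1$.

**Centrality does not always determine $\gamma$.**

**Proposition A.2.** *For every $Q$ and $\eta>0$, there is $\rho>0$ such that $\gamma\le1/2+\eta$ for every $n$ when all off-diagonal entries of $\Sigma$ equal $\rho$. Here $C=(n-1)\rho^2$ is unbounded.*

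## B Proofs of Main Results

**PROOF OF THEOREM 1:**

Since $N_{\mathbf q}=\lambda N_{\lambda\mathbf q}$, a participant's utility at any report profile is

$$v_i(\mathbf q,\hat{\mathbf q})-p_i(\hat{\mathbf q})=\lambda\big[v_i(\lambda\mathbf q,\hat{\mathbf q})-v_i(0,\hat{\mathbf q}_{-i})\big].\tag{5}$$

Suppose $\hat{\mathbf q}_{-i}=\lambda\mathbf q_{-i}$. By (1), this utility is maximized at $\hat q_i=\lambda q_i$ and is non-negative there. This proves the equilibrium claim. The bounds use the following lemma.

**Lemma B.1.** *For $\lambda\in(0,1]$, let $b=b_i(W^i(\lambda\mathbf q))$ and $N=N_{\mathbf q}(W^i(\lambda\mathbf q))$. Then $b\ge2N/\lambda$, and*

$$G_i:=b+\frac{1-2\lambda}{\lambda^2}N-v_i(\mathbf q)\ge0.$$

For $\lambda\ge1/2$, the lemma gives $b\ge v_i(\mathbf q)$. Hence $p_i(\lambda\mathbf q)\ge(1-\lambda)v_i(\mathbf q)$.

Since $v_i(\mathbf q,\lambda\mathbf q)=b-N$, expansion gives, for every $\lambda\in(0,1]$,

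$$v_i(\mathbf q,\lambda\mathbf q)-(2\lambda-\lambda^2)v_i(\mathbf q)=(1-\lambda)^2\Big(b-\frac{2N}\lambda\Big)+(2\lambda-\lambda^2)G_i\ge0.\tag{6}$$

This is the accuracy bound. □

**PROOF OF THEOREM 2:**

Write $\zeta_j=\hat q_j/(\lambda q_j)$ and $\pi=Q\|\Sigma\|/(1+Q\|\Sigma\|)<1$. Fix $i$, $\mathbf q$, and $\hat{\mathbf q}_{-i}$. Let $K=K(0,\hat{\mathbf q}_{-i})$ and $\tau=K_{ii}$. The estimator for task $i$ is $(1-w)\mu+ws_i$, where

$$\mu=\sum_{j\ne i}K_{ij}\hat q_js_j,\qquad w=\frac{\hat q_i\tau}{1+\hat q_i\tau}.$$

The mean squared error of $\mu$ is $\tau$ under the reported precisions. Under the precisions $\lambda\mathbf q_{-i}$, it is therefore

$$\tau'=\tau\Big(1+\sum_{j\ne i}\pi_j(\zeta_j-1)\Big),\qquad \pi_j=\frac{K_{ij}^2\hat q_j}{\tau}\ge0.$$

Formula (2) at the profile $(0,\hat{\mathbf q}_{-i})$ gives $KDK\preceq\pi K$, so $\sum_j\pi_j\le\pi$.

By (5), the utility from participating is

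$$\lambda\Big[\tau-(1-w)^2\tau'-\frac{w^2}{\lambda q_i}\Big].$$

Using $w=(1-w)\hat q_i\tau$, its derivative in $w$ equals $2\lambda(1-w)(\tau'-\zeta_i\tau)$. Thus utility is strictly increasing in $\zeta_i$ below $\tau'/\tau$ and strictly decreasing above it. Now fix an equilibrium.

*No report is too high.* Let $\alpha$ be the essential supremum of $\max_j(\zeta_j-1)^+$, which is finite because $q_j\ge\underline q$. Almost surely $\tau'/\tau\le1+\pi\alpha$. Any report with $\zeta_i>1+\pi\alpha$ is then strictly worse than the report with $\zeta_i=1+\pi\alpha$. Hence $\alpha\le\pi\alpha$, so $\alpha=0$.

*Everyone participates.* We now have $\tau'\le\tau$ almost surely. Reporting $\lambda q_i$ yields at least $\lambda\Delta_i(\lambda q_i,\hat{\mathbf q}_{-i})>0$, which is better than staying out.

*No report is too low.* Let $\alpha'\le1$ be the essential supremum of $\max_j(1-\zeta_j)$. Almost surely $\tau'/\tau\ge1-\pi\alpha'$. Any report with $\zeta_i<1-\pi\alpha'$ is then strictly worse than the report with $\zeta_i=1-\pi\alpha'$. Hence $\alpha'\le\pi\alpha'$, so $\alpha'=0$. □

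**PROOF OF PROPOSITION 1:**

We use two lemmas. In the first, $\mathbf q^{(j)}$ denotes $\mathbf q$ with $1/q_j$ replaced by $1/q_j+h_j(q_j)$.

**Lemma B.2 (Payment Bound).** *With independent priors, in every equilibrium of every mechanism,*

$$\mathbb E[p_j]\le\mathbb E\big[x_j\big(v_j(\mathbf q,\hat{\mathbf q})-h_j(q_j)W_{jj}(\hat{\mathbf q})^2\big)\big]=\mathbb E\big[x_j\,v_j(\mathbf q^{(j)},\hat{\mathbf q})\big].$$

**Lemma B.3.** *Let $y=1+1/q_j$ and $w=\hat q_j/(1+\hat q_j)$. For every $i$, including $i=j$, and all reports of the other agents,*

$$v_i(\mathbf q,\hat{\mathbf q})\le\sigma_{ij}^2(2w-yw^2)+(1+y)^2\sum_{k\ne j}q_k.$$

Give agent $j$ the prior

$$F^H(q)=\exp\big(-(1/q-1/Q)/H\big),\qquad 0<q\le Q.$$

Put $y_0=1+1/Q$, so that $y-y_0$ is exponential with mean $H$. Then

$$h:=h_j(q_j)=H\big(e^{(y-y_0)/H}-1\big)\ge y-y_0.$$

The density of $y$ is at most $1/H$, and monotone convergence applies as $H\to\infty$. Therefore

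$$\mathbb E\frac{y_0}{y^2}\le\frac1H,\qquad H\,\mathbb E\frac1y=\int_0^\infty\frac{e^{-u/H}}{y_0+u}\,du\longrightarrow\infty.\tag{7}$$

Give every other agent the prior $F^{H'}$. By bounded convergence, we can choose $H'$ so large that

$$n\,\mathbb E\min\Big\{1,\ (1+y+h)^2\sum_{k\ne j}q_k\Big\}\le\frac1H.$$

Let $S$ be either $\{j\}$ or $[n]$. Put $c=\sum_{i\in S}\sigma_{ij}^2\ge1$ and $\ell=2w-yw^2$. Bound $j$'s payment by Lemma B.2, and use $\mathbb E[p_i]\le\mathbb E[v_i(\mathbf q,\hat{\mathbf q})^+]$ for the other agents. Then apply Lemma B.3, at $\mathbf q^{(j)}$ for $j$ and at $\mathbf q$ for the others. Since values never exceed $1$,

$$\sum_{i\in S}\mathbb E[p_i]\le\mathbb E[\Psi]+\frac1H,\qquad \Psi=(\ell-hw^2)^++(c-1)\ell^+.$$

If $\ell>hw^2$, maximizing over $w$ gives

$$\Psi=c\ell-hw^2\le\frac{c^2}{cy+h}\le\frac{c^2}{(c+1)y-y_0}\le\frac{c^2}{(c+1)y}+\frac{y_0}{y^2}.\tag{8}$$

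Otherwise $\Psi\le(c-1)/y$, which satisfies the same final bound. Under truthful reporting $w=1/y$, so

$$\Psi\le\frac{c-1}y+\frac{y_0}{y^2}.$$

Estimating from $s_j$ alone shows that $\sum_{i\in S}v_i(\mathbf q)\ge c/y$. By (7), as $H\to\infty$, uniformly over mechanisms,

$$\frac{\sum_{i\in S}\mathbb E[p_i]}{\sum_{i\in S}\mathbb E[v_i(\mathbf q)]}\le
\begin{cases}
\dfrac c{c+1}+o(1)&\text{in every equilibrium},\\[2mm]
\dfrac{c-1}c+o(1)&\text{in every truthful equilibrium}.
\end{cases}\tag{9}$$

Taking $S=\{j\}$ proves (i) and (ii).

For (iii), the accuracy loss is $1/y-\ell=(1-yw)^2/y$. The assumption and Cauchy–Schwarz give $\mathbb E[|1-yw|/y]\le\delta\,\mathbb E[1/y]$. If $\Psi>0$, then $w\le2/y$, and

$$\Psi\le2w(1-yw)+y_0w^2\le\frac{2|1-yw|}y+\frac{4y_0}{y^2}.$$

Take expectations and use (7). □

When $\Sigma=I$, the virtual value of [1] under $F^H$ is $(y-h)/y^2$, which crosses zero once. The unbounded gap therefore occurs under their regularity assumption, although not under the stronger monotone hazard rate condition.

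**PROOF OF THEOREM 3:**

The upper bounds follow from (9), taking $S=[n]$ and an agent $j$ with $C_j=C$.

For the lower bounds, fix $\mathbf q$ and put $c=1+C$ and $V=\sum_iv_i(\mathbf q)$. Let $\Pi$ be the equilibrium revenue of $\mathcal M_\lambda$. Let $b,N,G$ be the sums over agents of the quantities in Lemma B.1, and define

$$Z=\sum_iv_i(0,\lambda\mathbf q_{-i})-C\sum_i\Delta_i(\lambda\mathbf q).$$

For $\lambda=1$, we have $\Pi=\sum_iv_i(0,\mathbf q_{-i})$, so

$$(1+C)\Pi-CV=Z.\tag{10}$$

For $\lambda=c/(c+1)$, the definitions give

$$(c+1)\Pi=b+c\sum_iv_i(0,\lambda\mathbf q_{-i}),\qquad cV=cb-\frac{CN}\lambda-cG.$$

Subtracting, and using $b-N/\lambda=\sum_iv_i(\lambda\mathbf q)$, we obtain

$$(2+C)\Pi-(1+C)V=Z+cG.\tag{11}$$

It remains to bound the right-hand sides of (10) and (11).

Put $a_j=\lambda q_j/(1+\lambda q_j)$, $A=\operatorname{diag}(a_j)$, and $R=\Sigma-I$. Evaluating the estimator $\sum_{j\ne i}\sigma_{ij}a_js_j$ under precisions $\lambda\mathbf q$ gives

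$$v_i(0,\lambda\mathbf q_{-i})\ge\sum_{j\ne i}\sigma_{ij}^2a_j-(RARAR)_{ii}.$$

Sum over $i$, and use $C_j\ge C$ and $a_j\ge\Delta_j(\lambda\mathbf q)$. This yields $Z\ge-T$, where

$$T=\sum_{i,j,k\ \mathrm{distinct}}\sigma_{ij}\sigma_{jk}\sigma_{ki}\,a_ja_k=\operatorname{tr}(R^2ARA)\le\|R^2A\|_F\|RA\|_F\le\varepsilon^3\sum_ja_j^2.\tag{12}$$

By (4), $\sum_ja_j^2\le\min\{1,Q\}V$. Since $G\ge0$, the general lower bounds follow.

(i) Here $T\le0$, so $Z\ge0$.

(ii) Here $C=n-1$. Every agent has $v_i(\lambda\mathbf q)=\Phi(u)$, where $\Phi(u)=u/(1+u)$ and $u=\lambda\sum_jq_j$. Concavity gives $\Delta_i(\lambda\mathbf q)\le(\lambda q_i/u)\Phi(u)$. Hence

$$Z=n\Big(\Phi(u)-\sum_i\Delta_i(\lambda\mathbf q)\Big)\ge0.$$

(iii) We show that $cG\ge T$. Let $(\beta_k,e_k)$ be orthonormal eigenpairs of $B=\Sigma^{1/2}D\Sigma^{1/2}$, and put $\kappa_k=e_k^\top\Sigma e_k\ge1-\varepsilon$. By (2), for $t>0$,

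$$\sum_iv_i(t\mathbf q)=\sum_k\frac{\kappa_kt\beta_k}{1+t\beta_k},\qquad N=\lambda^2\sum_k\frac{\kappa_k\beta_k}{(1+\lambda\beta_k)^2}.$$

Since $(1-\lambda)/\lambda=1/c$,

$$G=\sum_iv_i(\lambda\mathbf q)+\frac{1-\lambda}{\lambda^2}N-V=\frac1{c^2}\sum_k\frac{\kappa_k}{1+\beta_k}\Big(\frac{\lambda\beta_k}{1+\lambda\beta_k}\Big)^2.$$

The $\beta_k$ are also the eigenvalues of $D^{1/2}\Sigma D^{1/2}$, which lies between $(1-\varepsilon)D$ and $(1+\varepsilon)D$. After sorting both sequences, $(1-\varepsilon)q_k\le\beta_k\le(1+\varepsilon)Q$. In particular, $\lambda\beta_k/(1+\lambda\beta_k)\ge(1-\varepsilon)a_k$.

Also $c\le1+\varepsilon^2$, because $C_j$ is the squared norm of a column of $R$. For $\varepsilon\le1/3$, it follows that

$$cG\ge\frac{(1-\varepsilon)^3}{(1+\varepsilon^2)(1+\varepsilon)(1+Q)}\sum_ja_j^2\ge\frac1{5(1+Q)}\sum_ja_j^2.$$

By (12) and the hypothesis, this is at least $T$. □

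**PROOF OF THEOREM 4:**

Let $\lambda=1-\delta$. Evaluate the original threshold $\bar q_i$ at $\hat{\mathbf q}_{-i}/\lambda$, setting it to $0$ outside its domain. Serve agent $i$ if $\hat q_i\ge\lambda\bar q_i$, at the price

$$(1-\lambda)\,b_i(W^i(\hat{\mathbf q}))+\lambda\,v_i(\lambda\bar q_i,\hat{\mathbf q}_{-i}).$$

Otherwise charge nothing. Suppose the others report $\lambda\mathbf q_{-i}$. As in (5), a served agent's utility is at most

$$U_i'=\lambda\big[v_i(\lambda\mathbf q)-v_i(\lambda\bar q_i,\lambda\mathbf q_{-i})\big],$$

with equality at the report $\lambda q_i$. This quantity has the sign of $q_i-\bar q_i$. So $\lambda\mathbf q$ is an ex post equilibrium and serves the same agents. The accuracy claim is (6).

We next compare rents. Put $r=1/\tau_i(\mathbf q_{-i})$ and $r'=1/(\lambda\tau_i(\lambda\mathbf q_{-i}))$. By (2), $\tau_i(t\mathbf q_{-i})$ is a convex combination of terms $1/(1+t\beta_k)$, with $\beta_k\ge0$ and weights independent of $t$. Jensen's inequality for the concave map $u\mapsto u/(\lambda+\delta u)$ gives

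$$\tau_i(\lambda\mathbf q_{-i})\le\frac1{\lambda r+\delta},\qquad\text{so}\qquad r'\ge r+\frac\delta\lambda.$$

By (3), $1-P_i=1/(\bar q_i+r)\in(0,1]$. For a served agent,

$$U_i'=\frac{q_i-\bar q_i}{(q_i+r')(\bar q_i+r')}\le\frac{U_i}{1+(1-P_i)\delta/\lambda}\le U_i\big(1-\delta(1-P_i)\big).$$

The last step bounds the convex function $x\mapsto1/(1+x\delta/\lambda)$ by its chord on $[0,1]$. By (6), her new payment is

$$v_i(\mathbf q,\lambda\mathbf q)-U_i'\ge P_i+\delta U_i(1-P_i)-\delta^2v_i(\mathbf q).$$

Summing over served agents and taking expectations proves the revenue claim.

The optimal truthful mechanism has positive revenue, since fixed thresholds at the medians already do. It therefore serves some agent with positive probability. The event $q_i=\bar q_i$ has probability zero, so $0<J\le\mathrm{FB}$. The objective rises by at least $\delta J-(1+\omega)\delta^2\mathrm{FB}$. Take $\delta=J/(2(1+\omega)\mathrm{FB})$. □

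**PROOF OF PROPOSITION A.1:**

Consider a cluster of size $m$. Its members have the same estimator and a common value $v$, and the weight on $s_j$ is $W_{jj}$. By Lemma B.2, their total expected payment is at most

$$\mathbb E\sum_jx_j\big(v(\mathbf q,\hat{\mathbf q})-h_jW_{jj}^2\big).$$

The integrand is linear in the $x_j$, so it suffices to bound it when each is $0$ or $1$. If all members are served, it equals $m\,v(\tilde{\mathbf q},\hat{\mathbf q})\le m\,v(\tilde{\mathbf q})$.

Otherwise it is at most $(m-1)v(\mathbf q)$. The hypothesis gives $\tilde q_j\ge(1-1/m)q_j$. Since $v(\mathbf q)=\Phi(\sum_jq_j)$, with the sum over the cluster and $\Phi$ concave, we have $(m-1)v(\mathbf q)\le m\,v(\tilde{\mathbf q})$. This proves the upper bound.

A monotone hazard rate makes $q_i\mapsto\tilde q_i(q_i)$ strictly increasing. If some report lies outside the range of its map, serve nobody and charge nothing. Otherwise, invert the maps to obtain a profile $\mathbf q'$, serve everyone, and charge $v_i(\mathbf q',\hat{\mathbf q})-U_i(\mathbf q')$, where

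$$U_i(\mathbf q)=\int_{\underline q_i}^{q_i}W_{ii}\big(\tilde q_i(u),\tilde{\mathbf q}_{-i}\big)^2\,\frac{du}{u^2}$$

and $\underline q_i$ is the bottom of the support. The integral converges because $W_{ii}\le u$.

Type $q_i$ imitating $q_i'$ receives

$$U_i(q_i',\mathbf q_{-i})+W_{ii}\big(\tilde q_i(q_i'),\tilde{\mathbf q}_{-i}\big)^2\int_{q_i'}^{q_i}\frac{du}{u^2}.$$

This is at most $U_i(\mathbf q)$, because $W_{ii}$ increases in agent $i$'s report. Since $U_i\ge0$, the reports $\tilde{\mathbf q}$ form an ex post equilibrium. Fubini's theorem gives $\mathbb E[U_i]=\mathbb E[h_iW_{ii}^2]$, so the upper bound is attained. □

**PROOF OF PROPOSITION A.2:**

Give every agent the prior $F^H$, and take $\rho=1/H$. Each $\theta_j$ has an independent component of variance $1-\rho$, so $v_j(0,\mathbf q_{-j})\le\rho$. Lemma B.2, together with (1) and (4), gives the first two inequalities in

$$\mathbb E[p_j]\le\mathbb E\,v_j(\mathbf q^{(j)})\le\rho+\mathbb E\frac1{y+h}\le\frac12\,\mathbb E\frac1y+\frac2H.$$

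The last one follows from (7) and from (8) with $c=1$. Since $\mathbb E[v_j(\mathbf q)]\ge\mathbb E[1/y]$, the claim follows from (7) for large $H$, uniformly in $n$. □

## C Auxiliary Technical Lemmas

**PROOF OF LEMMA B.1:**

Let $\langle\cdot,\cdot\rangle$ be the inner product whose squared norm is $N_{\mathbf q}$. The matrix $W=W^i(\lambda\mathbf q)$ maximizes $b_i-N_{\mathbf q}/\lambda$ over the convex set $\mathcal W_i$. For every $W'\in\mathcal W_i$, concavity of $b_i$ and the first-order condition give

$$b_i(W')\le b+\frac2\lambda\langle W,W'-W\rangle.$$

Taking $W'=0$ gives $b\ge2N/\lambda$. Subtracting $N_{\mathbf q}(W')$ and completing the square gives

$$b_i(W')-N_{\mathbf q}(W')\le b+\frac{1-2\lambda}{\lambda^2}N-N_{\mathbf q}(W'-W/\lambda).$$

Taking $W'=W^i(\mathbf q)$ gives $G_i\ge0$. □

**PROOF OF LEMMA B.2:**

Let $U(q)\ge0$ be the interim equilibrium utility of type $q$, and let

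$$k(q)=\mathbb E[x_jW_{jj}^2\mid q_j=q]\in[0,1].$$

Given the reports, $q_j$ enters agent $j$'s value only through $-W_{jj}^2/q_j$. This proves the equality in the lemma.

Type $q'$ can copy the strategy of type $q$. By independence,

$$U(q')\ge U(q)+k(q)\Big(\frac1q-\frac1{q'}\Big).$$

Thus $U$ is convex and $1$-Lipschitz as a function of $1/q$, with derivative $-k$ almost everywhere. Since $U\ge0$,

$$U(q)\ge\int_{\underline q_j}^qk(u)\,\frac{du}{u^2}.$$

Fubini's theorem gives $\mathbb E[U]\ge\mathbb E[k\,h_j]$. Substitute this into $\mathbb E[p_j]=\mathbb E[x_jv_j]-\mathbb E[U]$. □

**PROOF OF LEMMA B.3:**

Write $W=W(\hat{\mathbf q})$. All sums below are over $k\ne j$, and $\|\cdot\|$ is the $L^2$ norm under the true qualities. The first-order condition for the weight on $s_j$ is

$$W_{ij}=w\Big(\sigma_{ij}-\sum_kW_{ik}\sigma_{kj}\Big),$$

which also holds when $\hat q_j=0$. For each $l\in[n]$, put $X_l=\theta_l-w\sigma_{lj}s_j$. Then

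$$\|X_l\|^2=1-\sigma_{lj}^2(2w-yw^2)\le1+y.$$

The estimation error in task $i$ is $X_i-\sum_kW_{ik}X_k-\sum_kW_{ik}z_k$. The noises $z_k$ with $k\ne j$ are independent of all the $X_l$, so

$$e:=1-v_i(\mathbf q,\hat{\mathbf q})=\Big\|X_i-\sum_kW_{ik}X_k\Big\|^2+\sum_k\frac{W_{ik}^2}{q_k}.$$

The triangle and Cauchy–Schwarz inequalities give

$$\|X_i\|^2\le e\Big(1+(1+y)\sum_kq_k\Big).$$

Using $1/(1+x)\ge1-x$, we conclude that $e\ge\|X_i\|^2-(1+y)^2\sum_kq_k$, which is the claim. □
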